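# A Short Proof of Optimality for Peak-Minimizing Online EV Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an aggregator that must charge electric vehicles (EVs) by their deadlines while keeping its peak consumption low. The horizon is finite and slotted, and individual charging rates are not limited. At least a prescribed fraction of the demand is reserved $L$ or more slots before arrival. Zhao, Lin and Chen determined the optimal competitive ratio for this model and showed that their Estimated Peak Scaling (EPS) algorithm attains it. We give a short, self-contained proof of this theorem for all reservation parameters. We show that their ratio is the best constant in one inequality, which bounds the total demand by the sum of the offline peaks of the jobs known in each slot. The lower bound and the feasibility of EPS then take a few lines each. The proof needs neither the structure of optimal offline schedules for general deadlines nor any comparison of auxiliary optimization problems.**

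## I. Introduction

An aggregator that charges many EVs often pays for its peak consumption as well as for its total consumption. It can lower the peak by deferring work, but deferred work may collide with vehicles that arrive later. Reservations reduce this risk by revealing part of the future demand. The optimal competitive ratio (CR) measures how much of the risk remains.

The problem without reservations is well understood. The YDS algorithm [2] solves it offline. Online, the optimal CR over unbounded horizons is $e$ [3], and for a finite horizon it can be computed by linear programming [4]. Closely related results hold for machine minimization with unit jobs [5][6]. Zhao, Lin and Chen [1] introduced the reservation model studied here. They defined a number $\eta^*$ by an explicit optimization problem. They then proved that no online algorithm has CR below $\eta^*$ and that their EPS algorithm attains it [1, Theorems 4 and 5]. Their later work [7] treats forecasts of demand and renewable supply. The proof in [1] is the only one that we know for the reservation model.

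The definition of $\eta^*$ involves only special inputs, in which all jobs share a deadline and all reservations are made as late as possible. Why do these inputs determine the optimal CR for all inputs? We answer this question before considering any online algorithm. We show that $\eta^*$ is the best constant $c$ in the inequality

$$\text{total demand}\;\le\; c\sum_t\big(\text{offline peak of the jobs known in slot } t\big),$$

where the sum runs over any interval containing the jobs. Postponing deadlines and reservations leaves the left side unchanged and cannot raise the right side, so the special inputs are the worst ones. Any feasible online algorithm yields this inequality with $c$ equal to its CR. Conversely, the inequality shows that EPS draws enough energy.

The theorem and the algorithm are those of [1], and our contribution is the simpler proof. We keep the truncation argument of [1, Lemma 3]. We also use two devices known from the setting without reservations: moving jobs to a common deadline [5, Lemma 10], and analyzing earliest-deadline service by induction on time [6, Proposition 2.2].

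Section II gives the model, and Section III reviews the result and its original proof. Section IV presents the new argument. Section V covers the variant in which the reserved fraction is also bounded from above. Section VI contains the deferred proofs.

## II. System Model

Fix a horizon of slots $1,\dots,T$, an integer $L\ge0$ and a fraction $p\in[0,1]$. A job $k$ has an arrival slot $s_k$ and a deadline $d_k$ with $1\le s_k\le d_k\le T$. Its demand $e_k\ge0$ may be split arbitrarily among the slots $s_k,\dots,d_k$. The job becomes known at an integer time $v_k$. It is marked either as *walk-in*, with $v_k=s_k$, or as *reserved*, with $v_k\le s_k-L$. Reservation times may be zero or negative.

For a finite job sequence $J$, let $e(J)$ be its total demand, and let $J(t)$ consist of its jobs with $v_k\le t$. A job *lies in* $[u,d]$ if $u\le s_k$ and $d_k\le d$. A sequence lies in $[u,d]$ if all its jobs do.

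Let $R_{i,j}$ and $A_{i,j}$ be the reserved and the walk-in demand of $J$ with arrival slot $i$ and deadline at most $j$. We call $J$ *admissible* if

$$p\,(R_{i,j}+A_{i,j})\le R_{i,j}\qquad\text{for all } i\le j. \tag{1}$$

The following operations preserve admissibility.

- **(a)** *Passing to $J(t)$.* Nothing changes for $i\le t$, and $A_{i,j}$ becomes zero for $i>t$.
- **(b)** *Keeping only the jobs that lie in $[u,d]$.* The constraint at $(i,j)$ becomes either $0\le0$ or the old constraint at $(i,\min\{j,d\})$.
- **(c)** *Moving all deadlines to $n$, when none exceeds $n$.* The constraint becomes $0\le 0$ for $j<n$ and is unchanged for $j\ge n$.

The *peak* of a schedule is the largest amount of energy that it draws in one slot. Let $\mathrm{OPT}(J)$ be the least peak of a schedule that meets all deadlines in $J$. Deleting jobs or postponing deadlines cannot increase $\mathrm{OPT}$, because the old schedule still serves the remaining jobs on time. We refer to this fact as *monotonicity*.

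An algorithm $\pi$ draws energy $E_t^J(\pi)$ in slot $t$ and delivers at most this amount to jobs that have arrived. It is *online* if its decisions in slot $t$ depend only on $J(t)$. It is *feasible* if it meets all deadlines on every admissible $J$. Its CR is the least $\eta$ such that $\max_t E_t^J(\pi)\le\eta\,\mathrm{OPT}(J)$ for every admissible $J$, and is infinite if there is no such $\eta$.

## III. Motivation for a Simpler Proof

### A. Review of the Ratio $\eta^*$ and the EPS Algorithm

Let $1\le n\le T$. Consider nonnegative vectors $a,r\in\mathbb R^n$ with $p(a_i+r_i)\le r_i$ for all $i$. Write $h(t)=\min\{t+L,n\}$ and

$$b_t=\max_{1\le j\le h(t)}\frac{\sum_{i=j}^{t}a_i+\sum_{i=j}^{h(t)}r_i}{n-j+1},\qquad t=1,\dots,n, \tag{2}$$

where empty sums are zero. The ratio defined in [1, Eqns. (7) and (9)] is

$$\eta^*=\max_{1\le n\le T}\ \sup_{(a,r)\ne0}\ \frac{\sum_{t=1}^n(a_t+r_t)}{\sum_{t=1}^n b_t}, \tag{3}$$

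with the supremum taken over these vectors. It is finite because $nb_n\ge\sum_t(a_t+r_t)$. The EPS algorithm uses it as a scaling factor.

> **Algorithm 1: EPS algorithm [1].** In each slot $t$:
>
> 1. Draw the energy $E_t=\eta^*\,\mathrm{OPT}(J(t))$.
> 2. Give it to the unfinished jobs that have arrived, earliest deadline first, until either the energy or those jobs run out.

### B. Review of the Original Proof

Without reservations, the problem reduces to the case of a single deadline [4]. Remark 1 of [1] explains that it is unclear how to extend the techniques behind that reduction to variable reservation times. The proof in [1] therefore establishes the feasibility of EPS in three stages.

1. It derives an interval criterion for feasibility, using a contradiction argument about "good" slots (Lemma 6 there).
2. It invokes the YDS formula for $\mathrm{OPT}$ with arbitrary deadlines, and estimates the reserved and walk-in terms of that formula (Eqns. (12) and (14)–(16)).
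3. It compares two auxiliary fractional programs (Eqns. (11) and (13)).

Below, a one-line recursion replaces the first stage and monotonicity replaces the other two. We evaluate $\mathrm{OPT}$ only for jobs with a common deadline, where an optimal schedule can be written down directly.

## IV. Optimality of the EPS Algorithm

Both halves of the theorem come from the following description of $\eta^*$.

**Lemma 1.** *The number $\eta^*$ is the smallest constant $c\ge 0$ such that*

$$e(J)\le c\sum_{t=u}^{d}\mathrm{OPT}(J(t)) \tag{4}$$

*for all $1\le u\le d\le T$ and all admissible $J$ lying in $[u,d]$.*

*Proof:* See Section VI-A. ∎

### A. Lower Bound on the Competitive Ratio

**Theorem 2** ([1, Theorem 4]). *Every feasible online algorithm has CR at least $\eta^*$.*

*Proof:* Let $\pi$ be a feasible online algorithm with finite CR $\eta$. Let $J$ be admissible and lie in $[u,d]$. In slot $t$, the algorithm cannot distinguish $J$ from $J(t)$, which is admissible by (a). Since it completes $J$ within $[u,d]$,

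$$e(J)\le\sum_{t=u}^d E_t^J(\pi)=\sum_{t=u}^d E_t^{J(t)}(\pi)\le\eta\sum_{t=u}^d\mathrm{OPT}(J(t)).$$

Lemma 1 gives $\eta\ge\eta^*$. ∎

**Remark 1.** Taking expectations in this display gives the same bound for randomized algorithms that meet all deadlines almost surely and are judged by their expected peak on each fixed input. Similar observations for other models appear in [4][8].

### B. Matching Upper Bound

**Theorem 3** ([1, Theorem 5]). *On every admissible $J$, the EPS algorithm satisfies $E_t\le\eta^*\,\mathrm{OPT}(J)$ in every slot and meets every deadline. Hence the optimal CR is exactly $\eta^*$.*

*Proof:* The bound on $E_t$ follows from monotonicity.

Fix a deadline $d$. For $0\le t\le d$, let $S_t$ consist of the jobs of $J$ with $t<s_k$ and $d_k\le d$. By (b), Lemma 1 and monotonicity,

$$e(S_t)\le\eta^*\sum_{\tau=t+1}^{d}\mathrm{OPT}(S_t(\tau))\le\sum_{\tau=t+1}^{d}E_\tau. \tag{5}$$

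For $t=d$, all three quantities are zero.

Let $U_t$ be the energy still owed after slot $t$ to all jobs with deadline at most $d$, whether or not they have arrived. Thus $U_0=e(S_0)$. In slot $t$, those that have arrived are owed $U_{t-1}-e(S_t)$. They are served first, so they receive the smaller of this amount and $E_t$. Therefore

$$U_t=\max\{U_{t-1}-E_t,\ e(S_t)\}. \tag{6}$$

It follows by induction that $U_t\le\sum_{\tau=t+1}^dE_\tau$. The case $t=0$ is (5). In (6), the induction hypothesis bounds the first term and (5) bounds the second. Taking $t=d$ gives $U_d=0$, so every job with deadline $d$ is finished on time. ∎

**Remark 2.** Equation (6) is a form of Lindley's recursion for a single-server queue [9]. Inequality (5) is also the target of the feasibility proof in [1, Eqn. (10)]. Here it is Lemma 1 applied to a subset of the jobs. Neither of the two proofs above mentions $L$, $p$ or a formula for the offline peak.

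## V. Discussion of Two-Sided Reservation Constraints

Theorems 4 and 5 of [1] are proved under (1). The model of [1] also permits the two-sided constraint

$$p_l(R_{i,j}+A_{i,j})\le R_{i,j}\le p_u(R_{i,j}+A_{i,j})\qquad\text{for all } i\le j, \tag{7}$$

which is handled there by treating the walk-in demand that is certain to come as if it were reserved. We use the same idea. The remaining cumulative walk-in demand need not be nondecreasing in $j$, so it need not correspond to a set of jobs. We therefore verify this case directly.

Form $J[t]$ from $J(t)$ as follows. For each reserved job $k\in J(t)$ with $s_k>t$, add a walk-in job with the same arrival slot and deadline, and with demand $(1/p_u-1)e_k$. The sequence $J[t]$ can be computed in slot $t$.

**Theorem 4.** *Let $0\le p_l\le p_u\le1$ with $p_u>0$, and define admissibility by (7). Then Theorems 2 and 3 hold with $\eta^*$ computed for $p=p_l/p_u$, and with $E_t=\eta^*\,\mathrm{OPT}(J[t])$ in Algorithm 1.*

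*Proof:* See Section VI-B. ∎

## VI. Proof

### A. Proof of Lemma 1

*Proof:* By subtracting $u-1$ from all times, we may assume that the interval is $[1,n]$.

Move every deadline to $n$, and move the reservation time of every reserved job $k$ to $s_k-L$. The sequence stays admissible by (c), since (1) does not involve reservation times. The left side of (4) is unchanged. Each $J(t)$ can only lose jobs and have deadlines postponed, so the right side does not increase. Hence a constant $c$ works for all admissible sequences if and only if it works for those of this special form.

For such a sequence, let $a_i$ and $r_i$ be the walk-in and the reserved demand arriving in slot $i$. These range over exactly the vectors of Section III-A, and $e(J)=\sum_i(a_i+r_i)$. By (3), it remains to show that $\mathrm{OPT}(J(t))=b_t$.

Let $W_j$ be the demand in $J(t)$ that arrives in slot $j$ or later. It equals the numerator in (2) for $j\le h(t)$, and it is zero for larger $j$. This demand must be served in the $n-j+1$ slots $j,\dots,n$, so $\mathrm{OPT}(J(t))\ge b_t$.

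Conversely, fill the slots $n,n-1,\dots$ to level $b_t$, taking the jobs in decreasing order of arrival. Since $W_j\le(n-j+1)b_t$, the jobs arriving in slot $j$ or later fit into the slots $j,\dots,n$. So no job is served before it arrives, and $\mathrm{OPT}(J(t))\le b_t$. ∎

### B. Proof of Theorem 4

*Proof:* Operations (b) and (c) preserve (7) for the same reasons as before. In Lemma 1 and in the proofs of Theorems 2 and 3, replace each truncation $J(t)$ by $J[t]$. Those proofs use four facts about truncations, which we check in turn.

1. *The sequence $J[t]$ is admissible and cannot be distinguished from $J$ in slot $t$.* For $i\le t$, its jobs arriving at $i$ are those of $J$. For $i>t$, its reserved demand is exactly $p_u$ times its total demand, for every deadline. The added jobs become known only after slot $t$.

2. *Deleting jobs from $J$, or postponing deadlines or reservations, cannot increase $\mathrm{OPT}(J[t])$.* Each added job follows the reserved job that created it. So these changes only delete jobs from $J[t]$ or postpone their deadlines.

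3. *The special sequences of Section VI-A give the ratio (3).* Put $r_i'=r_i/p_u$ and $a_i'=a_i+r_i-r_i'$. This substitution preserves total demand. It maps the nonnegative vectors allowed by (7) bijectively onto the nonnegative vectors with $p(a_i'+r_i')\le r_i'$. The demand of $J[t]$ arriving at $i$ is $a_i'+r_i'$ for $i\le t$, is $r_i'$ for $t<i\le h(t)$, and is zero afterwards. The filling argument then shows that $\mathrm{OPT}(J[t])$ equals (2) evaluated at $(a',r')$.

4. *For admissible $J$, we have $\mathrm{OPT}(J[t])\le\mathrm{OPT}(J)$.* Let $R_{i,j}$ and $A_{i,j}$ refer to $J$. The demand of $J[t]$ with arrival $i$ and deadline at most $j$ equals $R_{i,j}+A_{i,j}$ for $i\le t$. For $i>t$, it is at most $R_{i,j}/p_u\le R_{i,j}+A_{i,j}$. Take an optimal schedule for $J$. For each $i$, give the energy that it spends on jobs arriving at $i$ to the jobs of $J[t]$ arriving at $i$, earliest deadline first. None of this energy comes before slot $i$, and at least $R_{i,j}+A_{i,j}$ of it comes by slot $j$. Hence all deadlines of $J[t]$ are met without raising the peak.

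With these facts, the three proofs apply unchanged. ∎

## VII. Conclusion

We have given a short proof of the theorem of Zhao, Lin and Chen that EPS attains the optimal competitive ratio in their reservation model. That ratio is the best constant in inequality (4). The inequality involves no online algorithm, so arbitrary deadlines and arbitrary reservation times are removed together by postponing them. A summation then gives the lower bound, and a one-line recursion gives the feasibility of EPS.
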